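# Optimization with Auxiliary Information: Optimal Complexity at Every Order of Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many noisy gradients of a non-convex *target* $f$ are needed to reach $\mathbb E\|\nabla f\|^2\le\varepsilon^2$ when noisy gradients of a *helper* $h$ are also available. Under Hessian similarity, the AuxMOM method of Chayti and Karimireddy uses $O(\varepsilon^{-4})$ target gradients and $O(\varepsilon^{-6})$ helper gradients. We determine both optimal costs, up to universal constants, for any given bounds $\delta_p$ on the Lipschitz constants of the derivatives of $f-h$. Bounds beyond the first may be infinite, so the original setting is included. The noise-dominated target cost is proportional to $\varepsilon^{-3}\inf_p(\delta_p/\varepsilon)^{1/p}$, and $O(\varepsilon^{-4})$ helper gradients suffice to attain it. In particular, the target cost is $\Theta(\varepsilon^{-3}\log(1/\varepsilon))$ when $f-h$ is uniformly analytic. The target itself needs only a Lipschitz gradient, and no sample is evaluated twice. The lower bounds hold for all randomized algorithms.

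## 1 Introduction

**Motivation.** An expensive loss often comes with a cheaper relative, such as a simulator, a coreset, or a loss on data from another source. Chayti and Karimireddy (2024) model this by a target $f$ and a helper $h$ whose Hessians differ by at most $\delta$. Their method AuxMOM replaces the smoothness constant $L$ by $\delta$ in the leading term of the complexity of SGD, but keeps the order $\varepsilon^{-4}$. Their method AuxMVR reaches $\varepsilon^{-3}$, provided that each sampled gradient of $f-h$ is Lipschitz and can be evaluated at two points.

A helper can be useful in a way that $\delta$ does not record. It may reproduce the irregular part of the target and leave a much smoother difference. This leads to our question:

> How many target and helper gradients are needed, given bounds on the derivatives of $f-h$ of all orders?

**Contributions.**

- We give an algorithm, AuxINT, whose cost depends on the higher derivatives of $f-h$ through a single number (Theorem 4.1). Its constants do not depend on the order of smoothness used.
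- We prove matching lower bounds for both budgets, for every sequence of derivative bounds and all noise levels (Theorem 4.2). These cover analytic classes, which do not contain the usual hard functions.
- We show that $\Omega(\delta F/\varepsilon^2)$ exact target gradients are needed even if $f-h$ is quadratic. Here $F$ bounds the initial gap. Thus higher-order similarity reduces the cost of noise, but leaves the noiseless cost unchanged.
- Under the assumptions of AuxMOM and of AuxMVR, we remove all dependence on $L$ and on helper noise from the target cost. We also reduce the helper cost to $O(\varepsilon^{-4})$.

The table shows the dependence on $\varepsilon$ when all oracles are noisy.

| Information about $f-h$ | Method | Target calls | Helper calls |
|---|---|---|---|
| Lipschitz gradient | AuxMOM | $O(\varepsilon^{-4})$ | $O(\varepsilon^{-6})$ |
| Lipschitz gradient | AuxINT | $\Theta(\varepsilon^{-4})$ | $O(\varepsilon^{-4})$ |
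| Also Lipschitz $p$-th derivative | AuxINT | $\Theta(\varepsilon^{-3-1/p})$ | $\Theta(\varepsilon^{-4})$ |
| Uniformly analytic | AuxINT | $\Theta(\varepsilon^{-3}\log\frac1\varepsilon)$ | $\Theta(\varepsilon^{-4})$ |
| Quadratic | AuxINT | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-4})$ |
| Reusable Lipschitz samples | AuxMVR | $O(\varepsilon^{-3})$ | $O(\varepsilon^{-5})$ |
| Reusable Lipschitz samples | Theorem 4.4 | $O(\varepsilon^{-3})$ | $O(\varepsilon^{-4})$ |

**Related work.** Woodworth et al. (2023) use a Hessian-similar proxy inside a proximal method. Tovmasyan et al. (2026) analyze local steps with minibatch corrections under Hessian similarity, and prove lower bounds for the methods they analyze. With no higher-order information, our algorithm is a normalized version of such corrected local steps. Tyurin et al. (2026) obtain $\widetilde O(\varepsilon^{-7/4})$ exact target calls when the target itself has a Lipschitz Hessian. Our quadratic lower bound shows that this assumption cannot be moved from $f$ to $f-h$. A related barrier for constrained problems appears in arXiv:2612.32206.

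For a single function, extrapolated queries (Arnold et al., 2019) give $O(\varepsilon^{-7/2})$ under a Lipschitz Hessian (Cutkosky and Mehta, 2020). He (2024) extends this to $\widetilde O(\varepsilon^{-3-1/p})$ for each fixed $p$, with constants that grow with $p$. Arjevani et al. (2020) prove the corresponding lower bound for finitely many orders and zero-respecting algorithms. These are the closest results to our rates, and the fixed-order exponent is due to them. We require higher smoothness only of $f-h$, determine both budgets, and treat all orders at once with universal constants.

Our estimator also borrows recursive updates from SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018) and nested reference points from Zhou et al. (2018). The lower bounds build on the chain of Carmon et al. (2020), its random revelation by Arjevani et al. (2023), and the splitting of a chain between two oracles by Arjevani and Shamir (2015).

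## 2 General Framework

We seek an approximately stationary point of $f:\mathbb R^d\to\mathbb R$, starting from $x^0$. Write
$$f=h+r,$$
and call $r$ the *residual*. As in Chayti and Karimireddy (2024), round $t$ starts with a correction $m^t\approx\nabla r(x^t)$ and takes local steps along estimates of $\nabla h(y)+m^t$. Hessian similarity keeps the correction accurate over a distance of order $\varepsilon/\delta$.

**Updating the correction.** Recomputing $m^t$ in every round is what leads to the cost $\varepsilon^{-4}$. We instead estimate the increment $\nabla r(x')-\nabla r(x)$. If $\nabla r$ is close to a polynomial on a long segment through $x$ and $x'$, this increment can be interpolated from widely separated points of the segment. The interpolation weights are small, and so is the resulting noise.

**Three time scales.** A formula of high order needs many points, even without noise. We therefore use it once per *block* of rounds, and use a two-point formula inside the block. After an *epoch* of blocks we recompute the correction. This keeps the order of the formula out of the complexity.

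**Notation.** Norms of vectors are Euclidean, and norms of derivatives are operator norms. For a random vector, $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The letters $c,C$ denote positive universal constants whose values may change. Our $\varepsilon^2$ is the accuracy denoted by $\varepsilon$ in Chayti and Karimireddy (2024).

## 3 Algorithms and Assumptions

There are three stochastic gradient oracles $g_f,g_h,g_r$, with variance bounds $\sigma_f^2,\sigma_h^2,\sigma_r^2$. Calls to $g_f$ or $g_r$ are *target calls*, and calls to $g_h$ are *helper calls*. Put
$$\sigma=\min\{\sigma_f,\sigma_r\},\qquad \theta=\varepsilon/33.$$

**Estimating a gradient.** For a precision $\omega>0$, the routine $\mathrm{Est}(x,\omega)$ returns an unbiased estimate of $\nabla r(x)$ with variance at most $\theta^2/\omega$. Let $n_J=1+\lfloor2\omega\sigma_J^2/\theta^2\rfloor$. If $\sigma_r\le\sigma_f$, it averages $n_r$ calls to $g_r$. Otherwise it subtracts the average of $n_h$ calls to $g_h$ from the average of $n_f$ calls to $g_f$.

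**Estimating an increment.** Fix an integer $q\ge1$ and a width $w$. For points with $0<s=\|x'-x\|\le w$, let $z=(x+x')/2$ and $u=(x'-x)/s$. For $1\le j\le q$, define
$$t_j=qw\sin\frac{(2j-1)\pi}{4q-2},\qquad c_j=\frac{s}{2t_j}\prod_{i\ne j}\frac{t_i^2-s^2/4}{t_i^2-t_j^2},\qquad \omega_j=\frac{\omega|c_j|}{\sum_i|c_i|}.$$
Using fresh samples for every term, set
$$\mathrm{Diff}(x,x';q,w,\omega)=\sum_{j=1}^q c_j\big[\mathrm{Est}(z+t_ju,\omega_j)-\mathrm{Est}(z-t_ju,\omega_j)\big].$$
If $x=x'$, the routine returns zero.

**Algorithm 1 (AuxINT).** The parameters are $b,q,\rho,\eta,K,T$. A block has $b$ rounds and an epoch has $n=b^4$ rounds. For $t=0,\dots,T-1$:

1. With $t'=b\lfloor t/b\rfloor$, compute
$$m^t=\begin{cases}\mathrm{Est}(x^t,1)&\text{if }n\mid t,\\ m^{t-b}+\mathrm{Diff}(x^{t-b},x^t;q,\rho,b/n)&\text{if }b\mid t\text{ and }n\nmid t,\\ m^{t'}+\mathrm{Diff}(x^{t'},x^t;1,\rho/b,1/n)&\text{otherwise.}\end{cases}$$
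We call these *refresh*, *block* and *short* updates, respectively.
2. Set $y_0^t=x^t$. For $k=0,\dots,K-1$, let $d_k^t$ be $m^t$ plus the average of $1+\lfloor\sigma_h^2/\theta^2\rfloor$ calls to $g_h$ at $y_k^t$. Set $y_{k+1}^t=y_k^t-\eta\,d_k^t/\|d_k^t\|$, with no move if $d_k^t=0$.
3. Set $x^{t+1}=y_K^t$.

Let $\bar d$ be the average of the $KT$ numbers $\|d_k^t\|$. Return $\hat x=y_k^t$ for a pair $(t,k)$ chosen uniformly among those with $\|d_k^t\|\le2\bar d$.

**Assumption 3.1 (Smoothness).** The gradient $\nabla f$ is $L$-Lipschitz, and $f(x^0)-\inf f\le F$.

**Assumption 3.2 (Variance).** For $J\in\{f,h,r\}$, a call at $x$ returns a fresh sample $g_J(x)$ with mean $\nabla J(x)$ and $\mathbb E\|g_J(x)-\nabla J(x)\|^2\le\sigma_J^2$.

**Assumption 3.3 (Hessian similarity).** The gradient $\nabla r$ is $\delta$-Lipschitz, where $0\le\delta\le2L$.

**Assumption 3.4 (Similarity profile).** We are given $\delta_1\in[0,\delta]$ and $\delta_2,\delta_3,\ldots\in[0,\infty]$. There is a quadratic function $Q$, unknown to the algorithm, such that $\nabla^p(r-Q)$ exists and is $\delta_p$-Lipschitz whenever $\delta_p<\infty$.

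**Discussion of the assumptions.** The first three assumptions are those of AuxMOM, except that Hessians need not exist. They imply the fourth with $Q=0$, $\delta_1=\delta$, and $\delta_p=\infty$ for $p\ge2$. Thus the profile excludes no instance, and only records further information when it is available. The quadratic $Q$ matters only for $p=1$. It lets $\delta_1$ measure the variation of $\nabla^2f-\nabla^2h$, while $\delta$ measures its size.

## 4 Results

The profile enters the complexity through
$$\Lambda(\varepsilon)=\inf_{p\ge1}\left(\frac{\delta_p}{\varepsilon}\right)^{1/p}\le\frac{\delta}{\varepsilon}.$$
Define
$$\mathcal T=1+\frac{\delta F}{\varepsilon^2}+\frac{\sigma^2}{\varepsilon^2}+\frac{\Lambda(\varepsilon)F\sigma^2}{\varepsilon^3},\qquad \mathcal S_J=\frac{LF}{\varepsilon^2}\left(1+\frac{\sigma_J^2}{\varepsilon^2}\right)\quad(J\in\{f,h\}).$$
The quantity $\mathcal S_f$ is the cost of SGD without a helper.

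### 4.1 Interpolation based approach

**Parameters.** Let $\bar\delta=\max\{\delta,\theta^2/F\}$ and $\lambda_0=\min\{\bar\delta/\theta,\ \Lambda(\theta)+\theta/F\}$. Choose $p$ with $\delta_p\le\theta\lambda_0^p$. If the minimum equals its first entry, $p=1$ works. Otherwise $\lambda_0>\Lambda(\theta)$, so such a $p$ exists. Set
$$b=\left\lfloor\Big(\frac{\bar\delta}{\theta\lambda_0}\Big)^{1/4}\right\rfloor,\quad n=b^4,\quad\lambda=\frac{\bar\delta}{n\theta},\quad\rho=\frac1{6\lambda},\quad q=\min\{p,4b\},$$
$$\ell=\frac\rho n=\frac{\theta}{6\bar\delta},\quad K=\lceil L/\bar\delta\rceil,\quad\eta=\frac\ell K,\quad T=\Big\lceil\frac{F}{\theta\ell}\Big\rceil.$$

> **Theorem 4.1.** Suppose Assumptions 3.1–3.4 hold and $0<\varepsilon^2\le LF$. With these parameters, AuxINT satisfies $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$. On every run it makes at most $C\mathcal T$ target calls and at most $C\mathcal S_h$ helper calls.

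**Baseline.** Theorem 4.3 and Corollary 4.4 of Chayti and Karimireddy (2024) give
$$O\left(\frac{\delta F\sigma_r^2}{\varepsilon^4}+\frac{\delta F+\sigma_r^2}{\varepsilon^2}+\frac{\sigma_h^2}{LF}+\mathbf 1_{\sigma_h\ne0}\frac{LF}{\varepsilon^2}\right)$$
target calls, each followed by $O(1+\mathbf 1_{\delta\ne0}L/\delta+\sigma_h^2/\varepsilon^2)$ helper calls. Theorem 4.1 removes the last two target terms and replaces $\sigma_r$ by $\sigma$. In the leading term it replaces $\delta$ by $\varepsilon\Lambda(\varepsilon)\le\delta$. This factor tends to zero with $\varepsilon$ as soon as some $\delta_p$ with $p\ge2$ is finite.

**Sanity checks.** For $h=0$ and $\delta_1=\delta=L$, with no further information, we recover the rate of SGD. For $\delta=0$ the residual is affine, and $\mathcal T=1+\sigma^2/\varepsilon^2$ is the cost of estimating its gradient once.

### 4.2 Lower bound

Fix $\varepsilon$ and all the parameters in Assumptions 3.1–3.4. Call a pair of integers $(N_f,N_h)$ *feasible* if some randomized algorithm, making at most $N_f$ target calls and $N_h$ helper calls, achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ on every instance in every dimension. The algorithm may use all the parameters, and its queries and output may be arbitrary points.

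> **Theorem 4.2.** There is a universal $c>0$ such that, if $0<\varepsilon^2\le cLF$, every feasible pair satisfies
> $$N_f\ge c\,\mathcal T\qquad\text{and}\qquad\frac{N_f}{\mathcal S_f}+\frac{N_h}{\mathcal S_h}\ge c.$$
> The bound $N_f\ge c\,\delta F/\varepsilon^2$ already holds for exact oracles and quadratic residuals.

The two theorems describe the feasible region up to universal constants. Indeed, suppose both inequalities hold with a large constant in place of $c$. If $N_h\ge C\mathcal S_h$, we run AuxINT. Otherwise $N_f\ge C\mathcal S_f$, and we run SGD.

> **Corollary 4.3 (Analytic similarity).** Suppose $\delta_p=Ma^p(p!)^s$ for all $p$, with $M,a,s>0$ and $Ma\le\delta$. If $\varepsilon\le M/e$ and $\varepsilon^2\le cLF$, the least feasible target budget is
> $$\Theta_s\left(1+\frac{\delta F+\sigma^2}{\varepsilon^2}+\frac{aF\sigma^2}{\varepsilon^3}\log^s\frac M\varepsilon\right).$$

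*Proof.* Let $\Gamma=\log(M/\varepsilon)\ge1$. Since $p/e\le(p!)^{1/p}\le p$, we have $\Lambda(\varepsilon)=\Theta_s(a\inf_p e^{\Gamma/p}p^s)$. The choice $p=\lceil\Gamma\rceil$ bounds the infimum by $e(2\Gamma)^s$. The inequality $e^{\Gamma/p}\ge(\Gamma/(sp))^s$ bounds it below by $(\Gamma/s)^s$. ∎

The case $s=1$ is the uniformly analytic class. In particular, the logarithm in its complexity cannot be removed.

### 4.3 Variance reduction approach

The same local steps also improve the guarantee of AuxMVR.

> **Theorem 4.4.** Suppose Assumptions 3.1–3.3 hold and $0<\varepsilon^2\le LF$. Suppose also that one sample $\xi$ can be evaluated at two points, with
> $$\mathbb E\|g_r(x;\xi)-g_r(x';\xi)\|^2\le\delta^2\|x-x'\|^2.$$
> Then $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ can be achieved with $O(\mathcal S_h)$ helper calls and
> $$O\left(1+\frac{\delta F+\sigma^2}{\varepsilon^2}+\frac{\delta F\sigma}{\varepsilon^3}\right)$$
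> target calls.

Theorem 4.2 concerns fresh samples, and we do not claim it for this stronger oracle.

## 5 Potential applications

In each example we take Assumptions 3.1–3.3 as given and describe the profile.

**A shared irregular term.** Let $f$ and $h$ be logistic losses on two distributions with bounded features, plus a common penalty that has only a Lipschitz gradient. The target need not be twice differentiable, but the penalty cancels in $r$. The sigmoid is bounded and analytic on a strip, so Cauchy's estimate gives $\delta_p\le Ma^pp!$ for suitable $M,a$. The target cost is $O(\varepsilon^{-3}\log(1/\varepsilon))$, even if samples cannot be reused.

**An unknown curvature mismatch.** Suppose $\|\nabla^2f-\nabla^2h-A\|\le\delta_1$ everywhere, for an unknown symmetric matrix $A$. Then the coefficient of $F\sigma^2/\varepsilon^4$ is at most of order $\delta_1$. If $\delta_1=0$, the whole target cost is $O(1+(\delta F+\sigma^2)/\varepsilon^2)$.

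## 6 Discussion

**What similarity buys.** The size $\delta$ of the Hessian difference determines how often the target must be consulted. The number $\Lambda(\varepsilon)$ determines how often a full batch is needed, namely once per distance of order $1/\Lambda(\varepsilon)$. The lower bound shows that both costs are unavoidable.

**Limitations.** AuxINT uses the problem parameters and queries points away from its trajectory. The dimension of the hard instances grows with the budgets, so better bounds may hold in a fixed small dimension. Our oracles return gradients only.

## 7 Conclusion

We determined the target and helper budgets for non-convex optimization with auxiliary information under every similarity profile. Interpolating the residual attains the optimal budgets with constants independent of the order of smoothness. Attaining them without knowing the profile remains open.

## Appendix A. Basic lemmas

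**Lemma A.1 (Kolmogorov, 1939).** Let $m\ge2$. If $\varphi:\mathbb R\to\mathbb R$ satisfies $|\varphi|\le U$ and $\varphi^{(m-1)}$ is $V$-Lipschitz, then
$$\sup|\varphi^{(k)}|\le\tfrac\pi2\,U^{1-k/m}V^{k/m}\qquad(1\le k<m).$$

**Lemma A.2 (Banach, 1938).** The operator norm of a symmetric multilinear form $\mathcal A$ on a Euclidean space equals $\sup_{\|v\|=1}|\mathcal A[v,\dots,v]|$.

**Lemma A.3.** The total variation distance between $N(m,s^2I)$ and $N(m',s^2I)$ is at most $\|m-m'\|/(2s)$.

*Proof.* Their relative entropy is $\|m-m'\|^2/(2s^2)$. Apply Pinsker's inequality. ∎

**Lemma A.4.** Let a Haar orthogonal matrix $O$ be queried adaptively through a bounded number of products $Ox$ and $O^\top y$. Let $W$ be the span of the vectors $x$ and $O^\top y$ that occur. The queries and answers determine $O|_W$. Conditionally on them, $O|_{W^\perp}$ is a uniformly distributed isometry onto $(OW)^\perp$.

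*Proof.* This standard fact follows by induction. Given the past, a new query amounts to applying a uniform isometry, or its inverse, to one fixed vector. The law of that isometry is invariant under orthogonal maps fixing the vector, and these maps do not change the answer. Its restriction to the orthogonal complement is therefore still uniform given the answer. ∎

## Appendix B. Missing proofs

### B.1 Convergence of AuxINT

The parameter choices imply
$$\lambda_0\le\lambda\le16\lambda_0,\qquad\delta_p\le\theta\lambda^p,\qquad\delta\le\bar\delta=n\theta\lambda\le2L.$$
Let $M_i$ be the supremum, over all $z$ and unit vectors $u,v$, of the Lipschitz constant of the $(i-1)$-th derivative of
$$t\mapsto\langle v,\nabla(r-Q)(z+tu)\rangle.$$
Set $M_i=\infty$ if this derivative fails to exist. Then $M_i\le\delta_i$, and $Q$ does not affect $M_i$ for $i\ge2$.

**Error of one increment.**

**Lemma B.1.** Let $s=\|x'-x\|\le w$ and $X=\mathrm{Diff}(x,x';q,w,\omega)$. For every $1\le i\le2q$ with $M_i<\infty$,
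$$\mathbb E\|X-\mathbb EX\|^2\le\frac{2\theta^2s^2}{\omega w^2},\qquad\|\mathbb EX-\nabla r(x')+\nabla r(x)\|\le\frac{3s}{w}\,\frac{M_i(qw)^i}{i!}.$$

*Proof.* Assume $s>0$. For a polynomial $P$ of degree at most $2q$, the quotient $(P(t)-P(-t))/t$ is a polynomial in $t^2$ of degree at most $q-1$. Lagrange interpolation at $t_1^2,\dots,t_q^2$ gives
$$P(s/2)-P(-s/2)=\sum_jc_j\big(P(t_j)-P(-t_j)\big).\tag{1}$$
The nodes increase with $j$, and $t_1\ge qw/(2q-1)>s/2$. Hence $c_j$ is nonzero and has sign $(-1)^{j-1}$.

Apply (1) to the odd polynomial of degree $2q-1$ given on $[-qw,qw]$ by
$$P_*(t)=\sin\big((2q-1)\arcsin(t/(qw))\big).$$
It satisfies $P_*(t_j)=(-1)^{j-1}$. Since $|\sin ky|\le k|\sin y|$ for positive integers $k$,
$$\sum_j|c_j|=P_*(s/2)\le s/w.$$
The variance of $X$ is at most $\sum_j2\theta^2c_j^2/\omega_j=2\theta^2(\sum_j|c_j|)^2/\omega$, which proves the first claim.

For a unit vector $v$, Taylor's theorem writes $\langle v,\nabla r(z+tu)\rangle$ as a polynomial of degree at most $\max\{1,i-1\}$ plus a remainder bounded by $M_i|t|^i/i!$. By (1), the polynomial contributes no bias. The bias in direction $v$ is thus at most
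$$\frac{2M_i}{i!}\Big(\frac sw(qw)^i+(s/2)^i\Big)\le\frac{3s}{w}\frac{M_i(qw)^i}{i!}.\qquad∎$$

**Reducing the order.** The chosen $p$ may be very large. The next lemma shows that order $4b$ is always enough.

**Lemma B.2.** We have $M_q\le\theta(2\lambda)^q$. If $p\ge2$, we also have $M_2\le2n\theta\lambda^2$.

*Proof.* Suppose $p\ge2$, and let $\varphi(t)=\frac{d}{dt}\langle v,\nabla r(z+tu)\rangle$. Then $|\varphi|\le n\theta\lambda$, and $\varphi^{(p-2)}$ is Lipschitz with constant $\delta_p\le n\theta\lambda^p$. Lemma A.1 with $m=p-1$ gives $M_i\le2n\theta\lambda^i$ for $2\le i<p$. The same bound holds directly for $i=p$. This proves the second claim.

If $q=p$, the first claim follows from $\delta_p\le\theta\lambda^p$. Otherwise $q=4b<p$, and it follows from $2n=2b^4\le2^{4b}$. ∎

**Error of the correction.**

**Lemma B.3.** For every $t$, $\|m^t-\nabla r(x^t)\|_{L^2}\le7.5\,\theta$.

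*Proof.* One round moves the iterate by at most $K\eta=\ell$. Every call to $\mathrm{Diff}$ therefore has $s\le b\ell=\rho/b^3$, so Lemma B.1 applies conditionally on the past.

For a block update, the conditional variance is at most $2\theta^2b^{-6}n/b=2\theta^2/b^3$. Taking $i=q$ and using $q^q/q!\le e^q$, the conditional bias is at most
$$3b^{-3}\theta(2e\lambda\rho)^q=3b^{-3}\theta(e/3)^q\le3\theta/b^3.$$

For a short update, $w=\rho/b$ and $s/w\le b^{-2}$. The conditional variance is at most $2\theta^2b^{-4}n=2\theta^2$. If $p=1$, taking $i=1$ bounds the bias by $3M_1s\le3\theta\lambda\rho=\theta/2$. If $p\ge2$, taking $i=2$ bounds it by
$$\tfrac32M_2sw\le3n\theta\lambda^2\rho^2/b^4=\theta/12.$$

The error $m^t-\nabla r(x^t)$ is the sum of the errors of the latest refresh, fewer than $b^3$ block updates, and at most one short update. The refresh contributes at most $\theta$ in $L^2$. The block biases sum to at most $3\theta$ in norm. The centered block errors are martingale differences, so their sum has $L^2$ norm at most $\sqrt2\,\theta$. The short update contributes at most $(\sqrt2+\frac12)\theta$. The total is less than $7.5\,\theta$. ∎

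**Progress of the local steps.**

**Lemma B.4.** For any rule producing corrections with $\|m^t-\nabla r(x^t)\|_{L^2}\le7.5\,\theta$ for all $t$, the output of Algorithm 1 satisfies $\|\nabla f(\hat x)\|_{L^2}\le\varepsilon$.

*Proof.* Let $e_k^t=d_k^t-\nabla f(y_k^t)$. This is the sum of the helper noise, the correction error, and $\nabla r(x^t)-\nabla r(y_k^t)$. Hence
$$\|e_k^t\|_{L^2}\le\theta+7.5\,\theta+\delta\ell\le9\theta.$$
Smoothness gives, also when $d_k^t=0$,
$$f(y_{k+1}^t)\le f(y_k^t)-\eta\|d_k^t\|+\eta\|e_k^t\|+L\eta^2/2.$$
Summing over all steps yields
$$\bar d\le\frac F{T\ell}+\frac{L\eta}2+\frac1{KT}\sum_{t,k}\|e_k^t\|.$$
Therefore $\|\bar d\|_{L^2}\le\theta+\theta/12+9\theta\le10.1\,\theta$.

At least half of the pairs satisfy $\|d_k^t\|\le2\bar d$. The error $\hat e$ at the selected pair thus obeys
$$\mathbb E\|\hat e\|^2\le\frac2{KT}\sum_{t,k}\mathbb E\|e_k^t\|^2\le2(9\theta)^2.$$
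Since $\|\nabla f(\hat x)\|\le2\bar d+\|\hat e\|$, we obtain $\|\nabla f(\hat x)\|_{L^2}\le(20.2+9\sqrt2)\theta\le33\theta=\varepsilon$. ∎

**Proof of Theorem 4.1.** Lemmas B.3 and B.4 give the accuracy. It remains to count calls. Since $\bar\delta F\ge\theta^2$ and $\bar\delta\le2L$,
$$T\le\frac{7\bar\delta F}{\theta^2},\qquad KT\le\frac{21LF}{\theta^2},\qquad\frac Tn\le\frac{7\lambda F}{\theta}\le112\Big(1+\frac{\Lambda(\theta)F}{\theta}\Big).$$
There are at most $T/b$ block updates, and each invokes $\mathrm{Est}$ at most $2q\le8b$ times. Every other round invokes it at most twice. So there are at most $10T$ invocations. Their precisions sum to at most
$$\Big(1+\frac Tn\Big)+\frac Tb\cdot\frac{2b}n+\frac{2T}n=1+\frac{5T}n.$$
The number of target calls is therefore at most $10T+2(1+5T/n)\sigma^2/\theta^2$. This is $O(\mathcal T)$ because $\Lambda(\theta)\le33\Lambda(\varepsilon)$. The number of helper calls is at most
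$$10T+2\Big(1+\frac{5T}n\Big)\frac{\sigma_h^2}{\theta^2}+KT\Big(1+\frac{\sigma_h^2}{\theta^2}\Big)=O(\mathcal S_h).\qquad∎$$

### B.2 Lower bound

Symbols introduced in this subsection are independent of the parameters of AuxINT. We take $x^0=0$.

#### B.2.1 The hard functions

The usual chain functions are locally independent of undiscovered directions. An analytic function with this property would be independent of those directions everywhere. We therefore use two versions of a chain. In the analytic version, undiscovered directions have a small effect that Gaussian noise will hide.

Let $\phi(t)=\frac2\pi\int_0^t(\sin s/s)^2\,ds$. Choose $\alpha$ and $\kappa$ in one of two ways.

- **Analytic version.** Set $\alpha(t)=\frac2\pi\int_0^t s^{-2}\sin^4s\,ds$ and $\kappa(t)=(\sin t/t)^6$.
- **Flat version.** Fix a smooth, odd, nondecreasing $\alpha$ that equals $0$ on $[0,\frac12]$ and $1$ on $[\frac34,\infty)$. Fix a smooth even $\kappa$ with values in $[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$.

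In both versions $|\alpha|,|\phi|\le1$, $0\le\kappa\le1$, and $\kappa\ge\frac12$ on $[0,\frac12]$. Define the link
$$\psi(b,a)=\alpha(b)+\tfrac12\alpha(b)^2\phi(a).$$
Then $|\psi|\le\frac32$ and
$$\partial_b\psi=\alpha'(b)\big(1+\alpha(b)\phi(a)\big)\ge0,\qquad\partial_a\psi=\tfrac12\alpha(b)^2\phi'(a)\ge0.\tag{2}$$
There are universal constants $B\ge1$ and $\gamma\in(0,1]$ such that $|\kappa'|\le B$ and
$$|\psi(b,a)|+\|\nabla\psi(b,a)\|\le B\min\{1,b^2\},\tag{3}$$
$$\partial_a\psi(b,a)\ge\gamma\qquad\text{if }|b|\ge\tfrac34,\ |a|\le1.\tag{4}$$
In the flat version, $\psi$ and $\nabla\psi$ vanish for $|b|\le\frac12$.

Fix a depth $D\ge1$. We use unit vectors $u_1,v_1,\dots,u_D,v_D$ and an orthogonal projection $\Pi$ in one of two arrangements.

- **Tied.** The $u_i$ are orthonormal, $v_i=u_i$, and $\Pi=0$.
- **Split.** All $2D$ vectors are orthonormal, $\Pi(u_i+v_i)=0$, and $\Pi(u_i-v_i)=u_i-v_i$.

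Put $\mu=\gamma/16$, $A=8B+12$, $R=8BD/\mu$, and $\chi(z)=\kappa(\|z\|/R)$. Write $a_i=\langle u_i,z\rangle$ and $b_i=\langle v_i,z\rangle$, with $b_0=1$. For $0\le j\le D$, define
$$H_j(z)=\frac\mu2\|z\|^2-\chi(z)\sum_{i=1}^j\psi(b_{i-1},a_i).$$
Let $H=H_D$, let $H_j=H$ for $j>D$, and set
$$\Phi(z)=H(z)+\frac A2\|\Pi z\|^2.$$
Call $z$ *terminal* if $\|z\|\le R$ and $|a_D|\ge1$.

**Lemma B.5.** There is a universal $C_1\ge A$ with the following properties.

1. $\Phi(0)-\inf\Phi\le3D$.
2. $\nabla\Phi$ is $C_1$-Lipschitz. In the analytic version, $\nabla^p\Phi$ is $C_1^p$-Lipschitz for every $p\ge1$.
3. Every $z$ with $\|\nabla\Phi(z)\|\le\mu$ is terminal.

*Proof.* Let $S=\sum_{i=1}^D\psi(b_{i-1},a_i)$. Then $|S|\le3D/2$, which proves the first claim. Moreover,
$$\|\nabla S\|\le2B\sqrt D,\qquad\|\nabla\chi\|\le B/R\le1,\qquad\|S\nabla\chi\|\le\mu.$$

For the second claim, start with the analytic version. All derivatives of $\sin t$ and of $\sin t/t=\int_0^1\cos(st)\,ds$ are bounded by one. Leibniz's rule gives $|\alpha^{(j)}|,|\phi^{(j)}|\le4^j$. Hence each partial derivative of $\psi$ of order $j$ is at most $2\cdot12^j$ in absolute value.

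Fix a unit vector $w$ and put $v_0=0$. For $j\ge2$,
$$\Big|\frac{d^j}{dt^j}S(z+tw)\Big|\le2\cdot12^j\sum_i\big(|\langle v_{i-1},w\rangle|+|\langle u_i,w\rangle|\big)^j\le2\cdot24^j,$$
since the squares of the brackets sum to at most four. For $j=0,1$ the bound is $O(D)$.

After shifting $t$, the norm along a line has the form $\sqrt{t^2+y^2}$. For $U$ uniform on the unit sphere of $\mathbb R^3$,
$$\frac{\sin(\sqrt{t^2+y^2}/R)}{\sqrt{t^2+y^2}/R}=\mathbb E\cos\frac{U_1t+U_2y}R.$$
Thus the $j$-th derivative of $\chi$ along the line is at most $(6/R)^j$, which is at most $1/D$ for $j\ge1$. Leibniz's rule now bounds the $j$-th derivative of $\chi S$ along the line by $C^j$ for all $j\ge2$. Lemma A.2 turns this into an operator norm bound. Adding the quadratic terms proves the claim. In the flat version the same argument applies for $j=2$, because the derivatives of $\psi$ up to order two are bounded and $\|\nabla^j\chi\|=O(R^{-j})$ for $j=1,2$.

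For the third claim, suppose $\|\nabla\Phi(z)\|\le\mu$. Then
$$V=\mu z+A\Pi z-\chi\nabla S$$
has norm at most $2\mu$. Taking its inner product with $z$ gives $\mu\|z\|\le2\mu+2B\sqrt D$. Hence $\|z\|\le R/2$ and $\chi(z)\ge\frac12$.

Next, $|a_i-b_i|\le\frac14$ for $1\le i\le D$. This is immediate in the tied arrangement. In the split arrangement, the inner product of $V$ with $u_i-v_i$ gives
$$A|a_i-b_i|\le2B+2\sqrt2\,\mu\le A/4.$$

Suppose $|a_D|<1$, and let $j$ be the first index with $|a_j|<1$. Then $|b_{j-1}|\ge\frac34$. Let $w=u_j$ in the tied arrangement and $w=u_j+v_j$ in the split arrangement. We have $\Pi w=0$ and $\langle z,w\rangle\le\frac94$. By (2) and (4), $\langle\nabla S,w\rangle\ge\gamma$. Therefore
$$\langle V,w\rangle\le\tfrac94\mu-\tfrac12\gamma<-5\mu.$$
This contradicts $|\langle V,w\rangle|\le2\sqrt2\,\mu$. ∎

In the next two lemmas $d\to\infty$, while $D$, the budgets and the oracle parameters stay fixed. All estimates are uniform over algorithms.

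#### B.2.2 A quadratic residual

Use the flat version on $(\mathbb R^d\times\mathbb R^d)^D$, with $z=(x_i,y_i)_{i\le D}$. Draw uniform unit vectors $\bar u_i\in\mathbb R^d$ and Haar orthogonal matrices $O_i$, all independently. Let $u_i$ be $\bar u_i$ placed in the slot $x_i$, and let $v_i$ be $O_i\bar u_i$ placed in the slot $y_i$. Define
$$(\Pi z)_i=\tfrac12\big(x_i-O_i^\top y_i,\ y_i-O_ix_i\big).$$
This is a split arrangement.

**Lemma B.6.** Let $D\ge2$. An algorithm making at most $D-2$ calls to $z\mapsto\Pi z$ and at most $N$ calls to $\nabla H$ returns a terminal point with probability $o(1)$.

*Proof.* Define an *ideal run* as follows. Calls to $\Pi$ are answered correctly. After $j$ such calls, a call to $\nabla H$ is answered by $\nabla H_{j+1}$. This answer uses only $u_1,\dots,u_{j+1}$ and $v_1,\dots,v_j$. It is correct unless
$$\|z\|\le R\quad\text{and}\quad|b_i|>\tfrac12\ \text{ for some }i>j.\tag{5}$$

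Fix $i$. Condition on the algorithm's internal randomness and on $(\bar u_l,O_l)$ for $l\ne i$. In the ideal run, the first $i-1$ calls to $\Pi$ (or all of them, if there are fewer) are chosen before $\bar u_i$ is used. Reveal $O_ix_i$ and $O_i^\top y_i$ for these calls, and let $W$ be the subspace of Lemma A.4. The matrix $O_i$ and these data are jointly independent of $\bar u_i$, and $\dim W\le2D$. Writing $P_W$ for the projection onto $W$, we get $\mathbb E\|P_W\bar u_i\|^2\le2D/d$.

Every query made before the $i$-th call to $\Pi$ is determined by these data and $\bar u_i$. Conditionally on both, $O_i(I-P_W)\bar u_i$ has a uniform direction in $(O_iW)^\perp$. For such a query with $\|z\|\le R$, the conditional second moment of $b_i$ is therefore at most
$$R^2\Big(\|P_W\bar u_i\|^2+\frac1{d-2D}\Big).$$
By Markov's inequality and a union bound over queries and indices, (5) occurs in the ideal run with probability $O(1/d)$. Outside this event the real and ideal runs coincide.

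Finally, the ideal run never uses $\bar u_D$. Its output is thus terminal with probability at most $R^2/d$. ∎

#### B.2.3 Noisy chains

Use the tied arrangement on $(\mathbb R^d)^D$. Draw $u_i$ uniformly from the unit sphere of the $i$-th factor, independently. Set
$$\tau=d^{-1/3},\qquad\iota(z)=\max\big(\{0\}\cup\{1\le i\le D:|a_i|>\tau\}\big).$$
For $\zeta\in(0,1]$, define the oracle
$$G_\zeta(z)=\nabla H_{\iota(z)}(z)+\frac\xi\zeta\big(\nabla H(z)-\nabla H_{\iota(z)}(z)\big)+Z.\tag{6}$$
The index is held fixed when differentiating, and $\xi\sim\mathrm{Bernoulli}(\zeta)$. In the flat version $Z=0$. In the analytic version $Z\sim N(0,I/(Dd))$, independently of $\xi$.

This oracle is unbiased for $\nabla H=\nabla\Phi$. By (3), link $\iota+1$ contributes at most $B$ to $\|\nabla H-\nabla H_\iota\|$, and each later link contributes at most $B\tau^2$. For large $d$ the total is at most $2B$. Consequently,
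$$\mathbb E\|G_\zeta(z)-\nabla H(z)\|^2\le4B^2\frac{1-\zeta}\zeta+\mathbf 1_{\text{analytic}}.\tag{7}$$

**Lemma B.7.** Consider an algorithm making at most $N$ calls to oracles $G_\zeta$, with $\zeta$ chosen from a fixed finite set. Suppose the values of $\zeta$ over its calls always sum to at most $D/4$. In either version, its output is terminal with probability at most $\frac14+o(1)$.

*Proof.* We again define an ideal run. At each call, let $j$ be the number of earlier calls with $\xi=1$, and draw new $\xi$ and $Z$. If $\|z\|>d^{1/8}$, answer $\mu z+Z$. Otherwise let
$$\iota'=\max\big(\{0\}\cup\{1\le i\le\min\{j,D\}:|a_i|>\tau\}\big)$$
and answer
$$\nabla H_{\iota'}(z)+\frac\xi\zeta\big(\nabla H_{j+1}(z)-\nabla H_{\iota'}(z)\big)+Z.$$
The answer uses only the vectors $u_i$ with $i\le j+\xi$. So the ideal run, up to but excluding the answer to the $i$-th call with $\xi=1$, is independent of $u_i$.

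Call a query *bad* if $\|z\|\le d^{1/8}$ and $|a_i|>\tau$ for some $i>j$. By independence and Markov's inequality, the ideal run contains a bad query with probability at most
$$ND\,\frac{d^{1/4}}{d\tau^2}=NDd^{-1/12}.$$

Now compare the ideal answer with (6) at a query that is not bad, using the same $\xi$ and $Z$.

- If $\|z\|\le d^{1/8}$, then $\iota(z)=\iota'$. The difference involves only links $i\ge j+2$, for which $|b_{i-1}|\le\tau$. By (3), its norm is at most $BD\tau^2/\zeta=O(d^{-2/3})$.
- If $\|z\|>d^{1/8}$, then $\chi$ and $\nabla\chi$ are $O(d^{-3/4})$. The difference is also $O(d^{-3/4})$.

In the flat version both differences are exactly zero for large $d$. In the analytic version, given $\xi$, the two answers are Gaussian with covariance $I/(Dd)$. Lemma A.3 bounds their total variation distance by $O(d^{1/2}d^{-2/3})=O(d^{-1/6})$.

Couple the real and ideal runs using the same instance and internal randomness. While they agree, use the same $\xi$ and a maximal coupling of the answers. The runs then differ with probability $o(1)$.

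In the ideal run, the expected number of calls with $\xi=1$ is at most $D/4$. This number reaches $D$ with probability at most $\frac14$. By independence from $u_D$, the probability that it stays below $D$ and the output is terminal is at most $R^2/d$. ∎

#### B.2.4 Proof of Theorem 4.2

Fix a feasible pair and an algorithm attaining it.

**Step 1: the terms $1+\sigma^2/\varepsilon^2$.** On $\mathbb R$, let $h(x)=Lx^2/2$ and $r(x)=\pm3\varepsilon x$. The gap is $9\varepsilon^2/(2L)\le F$, and Assumptions 3.3 and 3.4 hold for every profile. Make the helper exact, and add $N(0,\sigma^2)$ noise to both target oracles. Each target call is then equivalent to one sample from $N(\pm3\varepsilon,\sigma^2)$.

For the positive sign, $|f'(x)|\ge3\varepsilon$ on $x\ge0$, so $\Pr(\hat x\ge0)\le\frac19$. For the negative sign, $\Pr(\hat x\le0)\le\frac19$. The two output laws thus have total variation distance at least $\frac79$, which forces $N_f\ge1$. If $\sigma>0$, Lemma A.3 also gives $3\varepsilon\sqrt{N_f}/\sigma\ge\frac79$.

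**Scaling.** In the remaining steps, for a scale $\nu>0$, we use
$$\beta=\frac{2\varepsilon}\mu,\qquad D=\Big\lfloor\frac{\nu F}{3\beta}\Big\rfloor,\qquad f(x)=\frac\beta\nu\Phi(\nu x),$$
provided $D\ge1$. By Lemma B.5, the gap is at most $F$ and $\nabla f$ is $C_1\beta\nu$-Lipschitz. Also, $\|\nabla f(x)\|>2\varepsilon$ unless $\nu x$ is terminal. On each admissible instance of this form, and hence on any distribution of them, feasibility implies
$$\Pr(\nu\hat x\text{ is terminal})\ge\tfrac34.\tag{8}$$

**Step 2: the term $\delta F/\varepsilon^2$.** Assume $\delta>0$. Take the instance of B.2.2 with
$$\nu=\frac\delta{2C_1\beta},\qquad h(x)=\frac\beta\nu H(\nu x),\qquad r(x)=\frac{A\beta\nu}2\|\Pi x\|^2,$$
and exact oracles. Both $\nabla f$ and $\nabla r$ are Lipschitz with constant $\delta/2\le L$. Assumption 3.4 holds with $Q=r$.

A target call can be simulated by one call to $\Pi$ and one to $\nabla H$. A helper call needs only $\nabla H$. If $N_f\le D-2$, Lemma B.6 contradicts (8) for large $d$. Thus $D\le N_f+1$. Since $N_f\ge1$,
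$$3N_f\ge D+1\ge\frac{\nu F}{3\beta}\ge\frac{c\,\delta F}{\varepsilon^2}.$$

**Step 3: the term $\Lambda F\sigma^2/\varepsilon^3$.** Write $\Lambda=\Lambda(\varepsilon)$ and assume $\Lambda>0$. Set
$$\nu=\frac{\varepsilon\Lambda}{2C_1\beta},\qquad\sigma_0^2=(4B^2+1)\beta^2.$$
If $\sigma\le\sigma_0$, the desired term is $O(\delta F/\varepsilon^2)$ and is covered by Step 2. If $D=0$, it is $O(\sigma^2/\varepsilon^2)$ and is covered by Step 1.

Otherwise take the analytic instance of B.2.3, with $h=0$, an exact helper, and $r=f$. For every $p$, the Lipschitz constant of $\nabla^pr$ is at most
$$\beta(C_1\nu)^p=\beta\Big(\frac\varepsilon{2\beta}\Big)^p\Lambda^p\le\frac{\varepsilon\Lambda^p}2\le\frac{\delta_p}2.$$
Since $\delta_1\le\delta\le2L$, Assumptions 3.1, 3.3 and 3.4 hold with $Q=0$.

Let both target oracles be $\beta G_\zeta(\nu x)$, where $\zeta=\sigma_0^2/\sigma^2$. By (7), their variance is at most $\sigma^2$. Lemma B.7 and (8) imply $\zeta N_f>D/4$. As $D\ge\nu F/(6\beta)$, this gives
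$$N_f\ge\frac{c\,\Lambda F\sigma^2}{\varepsilon^3}.$$
Steps 1–3 together prove $N_f\ge c\,\mathcal T$.

**Step 4: the joint constraint.** Take the flat instance of B.2.3 with $\nu=L/(C_1\beta)$, $h=f$, and $r=0$. The hypothesis $\varepsilon^2\le cLF$ ensures $D\ge1$. Let $g_r=0$, and for $J\in\{f,h\}$ let
$$g_J(x)=\beta G_{\zeta_J}(\nu x),\qquad\zeta_J=\Big(1+\frac{\sigma_J^2}{4B^2\beta^2}\Big)^{-1}.$$
These oracles satisfy Assumption 3.2 by (7). Lemma B.7 and (8) imply
$$\zeta_fN_f+\zeta_hN_h>D/4\ge cLF/\varepsilon^2.$$
Since $\zeta_J\le C(1+\sigma_J^2/\varepsilon^2)^{-1}$, we conclude that $N_f/\mathcal S_f+N_h/\mathcal S_h\ge c$. ∎

### B.3 Proof of Theorem 4.4

Keep $\theta,\bar\delta,\ell,K,\eta,T$ from Section 4.1, but set $n=1+\lfloor\sigma/\theta\rfloor$. Replace Step 1 of Algorithm 1 by the SARAH/SPIDER update. If $n\mid t$, set $m^t=\mathrm{Est}(x^t,1)$. Otherwise draw $n$ fresh samples and set
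$$m^t=m^{t-1}+\frac1n\sum_{i=1}^n\big(g_r(x^t;\xi_i)-g_r(x^{t-1};\xi_i)\big).$$
Each increment is conditionally unbiased, with variance at most $\delta^2\ell^2/n\le\theta^2/n$. Fewer than $n$ increments follow each refresh. Hence $\mathbb E\|m^t-\nabla r(x^t)\|^2\le2\theta^2$, and Lemma B.4 gives the required accuracy.

Since $\sigma^2/\theta^2\le n^2$, the number of target calls is at most
$$2nT+\Big(1+\frac Tn\Big)\Big(1+\frac{2\sigma^2}{\theta^2}\Big)=O\Big(nT+\frac{\sigma^2}{\theta^2}\Big).$$
Substituting $T=O(1+\delta F/\varepsilon^2)$ gives the stated bound. The refreshes and local steps use $O(KT(1+\sigma_h^2/\theta^2))=O(\mathcal S_h)$ helper calls. ∎
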